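\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\env}{\operatorname{env}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CLS}{\mathsf{C}}
\newcommand{\PRC}{\mathsf{PRC}}
\newcommand{\BDD}{\mathsf{BDD}}
\newcommand{\MLP}{\mathsf{MLP}}
\newcommand{\Neg}{\mathsf{Neg}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\Xor}{\mathsf{Xor}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\TC}{\mathrm{TC}^0}
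\newcommand{\LL}{\mathrm{L}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\PL}{{\oplus}\mathrm{L}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\textnormal{co-NP}}
\newcommand{\DP}{\mathrm{D}^{\mathrm{P}}}
\newcommand{\ThP}{\Theta_2^{\mathrm{P}}}
\newcommand{\PiP}{\Pi_2^{\mathrm{P}}}
\newcommand{\FPpar}{\mathrm{FP}^{\mathrm{NP}}_{\parallel}}
\newcommand{\IsNec}{\textnormal{\textsc{IsNecessary}}}
\newcommand{\IsMin}{\textnormal{\textsc{IsMinNecessary}}}

\title{A Complexity Classification of Global Necessary Reasons\\ over Boolean Condition Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global necessary reason explains a classifier by a condition that all instances of a given class satisfy, and a minimal one is as tight as the language of conditions allows. Calautti, Malizia, and Molinaro analyzed the complexity of recognizing such reasons when conditions are conjunctions of equalities and inequalities, and asked about more expressive languages. We classify the problem for every language generated by finitely many Boolean relations, possibly together with clauses and parity constraints of unbounded length. For multilayer perceptrons it is complete for one of $\coNP$, $\DP$, $\ThP$, and $\PiP$, by explicit criteria. For perceptrons it is complete for one of six classes between $\TC$ and $\coNP$. For binary decision diagrams there are four cases, in one of which our bounds match only nonuniformly. We also determine the exact complexity of computing a minimal reason for a multilayer perceptron over any finite language.
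\end{abstract}

\section{Introduction}

Anyone who relies on a classifier needs some account of how it decides. A \emph{local} explanation accounts for one decision, whereas a \emph{global} one describes the classifier on all inputs. Complexity analysis tells us which explanations can be obtained for which classifiers \cite{BMPS20,BAK24}.

We study \emph{global necessary reasons} \cite{INM19,CMM25}: conditions satisfied by every instance that receives a given class. The most informative ones are those with the fewest models, called \emph{minimal}. Calautti, Malizia, and Molinaro \cite{CMM25} take conditions to be conjunctions of equalities and inequalities between features and constants. They prove that recognizing a minimal reason is in $\LL$ for perceptrons, $\NL$-complete for binary decision diagrams (BDDs), and $\DP$-complete for multilayer perceptrons (MLPs).

Their language cannot say that every accepted applicant has a job or a guarantor, nor that every accepted student has a guarantor. They leave the analysis of richer languages open. We carry it out for all languages built from a finite set of Boolean relations, to which one may add clauses and parity constraints of unbounded length. Examples are $k$-CNF, Horn formulas, systems of linear equations modulo~2, and CNF. Tables~\ref{tab:main} and~\ref{tab:examples} give the results. The theorems of \cite{CMM25} are the case $\{=,\neq\}$.

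The complexity is not monotone in the language, and it is not determined by the complexity of satisfiability. For MLPs, recognizing minimal reasons is $\ThP$-complete for 3-CNF, but only $\coNP$-complete for CNF. It is $\PiP$-complete for clauses with at most two unnegated variables. Up to expressive power, exactly six of our languages fall in the $\coNP$ case. Long clauses also separate the two simpler families of classifiers: with Horn conditions, the problem is polynomial for perceptrons and $\coNP$-complete for BDDs. In such languages there are exponentially many candidate conjuncts, so the conjunct-by-conjunct test of \cite{CMM25} is no longer efficient.

We also close the gaps left for the original language. For perceptrons, recognizing reasons is $\TC$-complete and recognizing minimal ones is $\LL$-complete, so minimality does raise the complexity unless $\TC=\LL$. For MLPs, computing a minimal reason was known to be $\DP$-hard and feasible in polynomial time with an $\NP$ oracle. We show that it is $\FPpar$-complete.

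\section{Preliminaries}

\paragraph{Classification.}
An \emph{instance} is a vector $\x\in\{0,1\}^n$. Instances are ordered coordinatewise, and $\wedge,\vee,\oplus$ act coordinatewise. A \emph{classifier} is a function $\M\colon\{0,1\}^n\to\{0,1\}$. We use the three families of \cite{CMM25}.

\smallskip\noindent\textbf{Binary decision diagram ($\BDD$).}
A BDD is a directed acyclic graph with a single root, whose sinks carry classes. Every other node tests a feature and has a $0$-edge and a $1$-edge. No path tests a feature twice. An instance receives the class of the sink to which it leads.

\smallskip\noindent\textbf{Perceptron ($\PRC$).}
Given $\mathbf w\in\mathbb Q^n$ and $b\in\mathbb Q$, the class of $\x$ is $1$ iff $\mathbf w\cdot\x+b\geq0$.

\smallskip\noindent\textbf{Multilayer perceptron ($\MLP$).}
This is a layered network with rational parameters, ReLU hidden neurons, and one output neuron that returns $1$ iff its input is nonnegative. A CNF formula is computed by an MLP with one hidden layer. Each clause gets a neuron $\max(0,1-h)$, where $h$ counts its true disjuncts, and the output neuron receives minus the sum of these neurons.

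\paragraph{Computational Complexity.}
$\TC$ is the class of problems with DLOGTIME-uniform threshold circuits of constant depth and polynomial size. Such circuits compute iterated sums and products \cite{HAB02}, and so can compare sums of rationals. The class $\PL$ (parity logspace) is closed under logspace Turing reductions. It contains the rank and solvability problems over $\mathbb F_2$, and nonsingularity is complete for it \cite{BDHM92,HRV00}. Both $\NL$ and $\PL$ are contained in $\mathrm{NC}^2$, and $\NL\subseteq\PL/\mathrm{poly}$ \cite{Wig94}.

$\DP$ consists of the intersections of an $\NP$ and a $\coNP$ language. $\ThP$ and $\FPpar$ consist of the problems and functions computable in polynomial time with one round of parallel $\NP$ queries. Finally, $\PiP=\coNP^{\NP}$. Hardness refers to $\mathrm{AC}^0$ Turing reductions for $\TC$, to $\mathrm{NC}^1$ reductions for $\LL$, and to logspace many-one reductions for $\NL$, $\PL$, and $\PT$. For the larger decision classes it refers to polynomial-time many-one reductions.

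\section{Global Necessary Reasons}

We identify clauses and equations with the Boolean relations they define. Let $\Neg_p$ be the set of all clauses with at most $p$ unnegated variables, and $\Pos_p$ the set of all clauses with at most $p$ negated variables. Thus $\Neg_0$ consists of the negative clauses and $\Neg_1$ of the Horn clauses. Let $\Cl$ be the set of all clauses, and $\Xor$ the set of all linear equations over $\mathbb F_2$.

\begin{definition}[Vocabulary]
A \emph{vocabulary} is a set of relations $\Gamma=\Gamma_0\cup X\cup W$, where $\Gamma_0$ is finite, $X$ is $\emptyset$ or $\Xor$, and $W$ is a finite union of sets $\Neg_p$, $\Pos_p$, $\Cl$. Some relation of $\Gamma$ must be neither empty nor full. We call $\Gamma$ \emph{narrow} if $W=\emptyset$, and \emph{wide} otherwise. Throughout, $k\geq1$ bounds the arities in $\Gamma_0$.
\end{definition}

For a set $\Delta$ of relations, a \emph{$\Delta$-literal} is an expression $R(t_1,\dots,t_r)$ with $R\in\Delta$ and $t_i\in\{0,1,v_1,\dots,v_n\}$, where $v_i$ stands for the $i$-th feature. A \emph{$\Delta$-condition} is a possibly empty conjunction of $\Delta$-literals. We omit $\Delta$ when it is $\Gamma$. We write $\Mod\phi$ for the set of models of $\phi$, and $\phi\models\psi$ for $\Mod\phi\subseteq\Mod\psi$.

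The form of $X$ and $W$ does not restrict expressive power, because constants shorten clauses and equations. Any infinite set of equations yields all equations. If a set of clauses does not yield all clauses, it lies in some $\Neg_p\cup\Pos_p$. It then yields the same literals as a finite set together with at most one $\Neg_i$ and one $\Pos_j$.

A relation that is neither empty nor full separates two adjacent tuples. Hence $v=a$ is equivalent to a literal for at least one $a\in\{0,1\}$. We may take $a=1$ if some relation is not downward closed, and $a=0$ if some relation is not upward closed.

\begin{definition}[Reasons, after \cite{CMM25}]
Given $\M$ and a class $c$, let $A=\{\x\mid\M(\x)=c\}$. A condition $\phi$ is a \emph{global necessary reason}, or is \emph{necessary}, if $A\subseteq\Mod\phi$. It is \emph{minimal} if, in addition, no necessary condition $\psi$ has $\Mod\psi\subsetneq\Mod\phi$.
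\end{definition}

The letter $A$ always denotes this set. Comparing the numbers of models gives the same notion of minimality (Lemma~\ref{lem:env}), so our results cover both preorders of \cite{CMM25}. For a fixed family $\CLS$ and a fixed vocabulary $\Gamma$, we study two problems.

\begin{center}
\fbox{\begin{tabular}{rl}
Problem: & $\IsNec[\CLS,\Gamma]$ (resp., $\IsMin[\CLS,\Gamma]$)\\
Input: & A classifier $\M\in\CLS$, a class $c$, and a $\Gamma$-condition $\phi$.\\
Question: & Is $\phi$ necessary (resp., minimal)?
\end{tabular}}
\end{center}

We now define the properties of $\Gamma$ that govern the answers. The \emph{type} of $\Gamma$ is the first row below in which one of the listed sets defines every relation of $\Gamma$ by conjunction. \emph{Units} are clauses of length one. The last column defines a class $\K(\Gamma)$.

\begin{center}\small
\begin{tabular}{cll}
\toprule
Type & Sets & $\K(\Gamma)$\\
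\midrule
1 & units and $\Neg_0$;\quad units and $\Pos_0$ & $\TC$\\
2 & units, $=$, and $\Neg_0$;\quad units, $=$, and $\Pos_0$;\quad units, $=$, and $\neq$ & $\LL$\\
3 & units, $\to$, and $\Neg_0$;\quad units, $\to$, and $\Pos_0$;\quad clauses of length $\leq2$ (\emph{bijunctive}) & $\NL$\\
4 & $\Xor$ (\emph{affine}) & $\PL$\\
5 & $\Neg_1$ (\emph{Horn});\quad $\Pos_1$ (\emph{dual Horn}) & $\PT$\\
6 & $\Cl$ & $\coNP$\\
\bottomrule
\end{tabular}
\end{center}

A vocabulary is \emph{Schaefer} if its type is at most 5, that is, if it is Horn, dual Horn, bijunctive, or affine. These four properties mean closure under $\wedge$, $\vee$, ternary majority, and ternary $\oplus$, respectively. We use the following known classification, stated for formulas with constants.

\begin{fact}[\cite{Sch78,ABISV09}]\label{fact}
Let $\Gamma$ be finite. Unsatisfiability of $\Gamma$-conditions is in $\TC$ in type~1, and is $\K(\Gamma)$-complete otherwise. In types 2, 3, 4, and 5, respectively, the relations
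\[
x=y,\qquad x\to y,\qquad x\oplus y\oplus z=0,\qquad x\wedge y\to z\ \text{ (its dual, if $\Gamma$ is dual Horn)}
\]
are defined by $\Gamma$-conditions with existentially quantified auxiliary variables. In type~6 every relation is so defined, and the only operations preserving $\Gamma$ and both constants are the projections.
\end{fact}

Every vocabulary has a finite subset of the same type. So the lower bounds and the definability statements also hold for infinite vocabularies. For MLPs we need two more notions.

\begin{definition}[Saturated and obstructed vocabularies]\label{def:obs}
$\Gamma$ is \emph{saturated} if $W$ is one of
\[
\Neg_0,\quad\Pos_0,\quad\Neg_0\cup\Pos_0,\quad\Neg_1,\quad\Pos_1,\quad\Cl
\]
and every relation of $\Gamma$ is defined by a $W$-condition.

A relation $R$ is \emph{locally Horn} if $\mathbf b\wedge\mathbf b'\in R$ whenever $\mathbf a,\mathbf b,\mathbf b'\in R$ and $\mathbf a\leq\mathbf b,\mathbf b'$. \emph{Locally dual Horn} is defined with $\vee$ and $\geq$. $\Gamma$ is \emph{obstructed} if $\Neg_0\subseteq W$ and some relation of $\Gamma$ is not locally Horn, or if $\Pos_0\subseteq W$ and some relation of $\Gamma$ is not locally dual Horn.
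\end{definition}

Exchanging the feature values $0$ and $1$ everywhere preserves our problems. We call this symmetry \emph{duality}.

\begin{lemma}\label{lem:shape}
\begin{enumerate}[label=(\alph*),nosep]
\item A Schaefer vocabulary with $X=\Xor$ is affine and narrow.
\item A wide Schaefer vocabulary is, up to duality, Horn with $W\in\{\Neg_0,\Neg_1\}$.
\item A wide unobstructed vocabulary has $X=\emptyset$ and, up to duality, $W\in\{\Neg_0,\Neg_1,\Neg_0\cup\Pos_0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Of the four closure properties, $x\oplus y\oplus z=0$ is only affine and $\neg x\vee\neg y\vee\neg z$ is only Horn. Also, $x\vee y$ is not Horn. This gives (a) and (b).

For (c), assume $\Neg_0\subseteq W$. The tuples $000,110,101$ show that neither $x\oplus y\oplus z=0$ nor $\neg x\vee y\vee z$ is locally Horn. This excludes $\Xor$, $\Neg_2$, and $\Pos_1$. If $\Pos_0\subseteq W$ too, the dual argument excludes $\Neg_1$.
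\end{proof}

\section{Complexity Analysis}

Table~\ref{tab:main} states the classification, and Table~\ref{tab:examples} lists some special cases. All lower bounds hold with $A\neq\emptyset$. Proofs omitted from this section are in Appendix~\ref{app}.

\begin{table}[ht]
\centering
\begin{tabular}{ccll}
\toprule
 & \IsNec & \multicolumn{2}{l}{\IsMin\ (first line that applies)}\\
\midrule
$\PRC$ & $\TC$ & every $\Gamma$ & $\K(\Gamma)$\\
\midrule
$\BDD$ & $\NL$ & wide or not Schaefer & $\coNP$\\
 & & type 5 & $\PT$\\
 & & type 4 & $\PL^{*}$\\
 & & types 1--3 & $\NL$\\
\midrule
$\MLP$ & $\coNP$ & saturated & $\coNP$\\
 & & obstructed & $\PiP$\\
 & & Schaefer & $\DP$\\
 & & all others & $\ThP$\\
\bottomrule
\end{tabular}
\caption{The classification. Entries denote completeness, except that $\PL^*$ means hard for $\NL$ and for $\PL$, and contained in $\mathrm{NC}^2\cap\PL/\mathrm{poly}$.}
\label{tab:main}
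\end{table}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Vocabulary & $\PRC$ & $\BDD$ & $\MLP$\\
\midrule
units & $\TC$ & $\NL$ & $\DP$\\
$\{=,\neq\}$, as in \cite{CMM25} & $\LL$ & $\NL$ & $\DP$\\
clauses of length $\leq2$ & $\NL$ & $\NL$ & $\DP$\\
$\Xor$ & $\PL$ & $\PL^*$ & $\DP$\\
Horn clauses of length $\leq3$ & $\PT$ & $\PT$ & $\DP$\\
$\Neg_0$ & $\TC$ & $\coNP$ & $\coNP$\\
$\Neg_1$ & $\PT$ & $\coNP$ & $\coNP$\\
$\Neg_2$ & $\coNP$ & $\coNP$ & $\PiP$\\
clauses of length $\leq3$, or $\{=,\neq\}\cup\Neg_0$ & $\coNP$ & $\coNP$ & $\ThP$\\
$\Cl$ & $\coNP$ & $\coNP$ & $\coNP$\\
\bottomrule
\end{tabular}
\caption{The complexity of \IsMin\ for some vocabularies.}
\label{tab:examples}
\end{table}

For a set $B$ of instances, the \emph{envelope} $\env_\Delta(B)$ consists of the instances that satisfy every $\Delta$-literal true on all of $B$. Our first lemma extends \cite[Lemma~4.1]{CMM25}.

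\begin{lemma}\label{lem:env}
The following are equivalent: $\phi$ is minimal; $\phi$ is a necessary condition with the least number of models; $\Mod\phi=\env_\Gamma(A)$; $\phi$ is necessary and entails every necessary literal.
\end{lemma}

\begin{proof}
Up to equivalence there are finitely many literals over $n$ features. The conjunction of the necessary ones is necessary, defines $\env_\Gamma(A)$, and entails every necessary condition.
\end{proof}

Every literal is equivalent to one with at most $\max(k,n)$ arguments. To refute the minimality of a necessary $\phi$, one can guess such a literal and a model of $\phi$ violating it, and check that the literal is necessary. This gives the \emph{generic upper bounds}: \IsMin\ is in $\coNP$ if \IsNec\ is in $\PT$, and in $\PiP$ if \IsNec\ is in $\coNP$.

The next lemma lets us build reductions without inspecting the relations of $\Gamma$. Let $\Maj_b\subseteq\{0,1\}^{2k+1}$ be the set of tuples with majority value $b$.

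\begin{lemma}\label{lem:prod}
\begin{enumerate}[label=(\alph*),nosep]
\item $\env_\Delta(B\times B')=\env_\Delta(B)\times\env_\Delta(B')$ for all $\Delta,B,B'$.
\item Let $\phi_1,\dots,\phi_m$ be satisfiable conditions on disjoint sets of features. Then $\bigwedge_i\phi_i$ is minimal for $\prod_iA_i$ iff each $\phi_i$ is minimal for $A_i$.
\item $\env_{\Gamma_0\cup X}(\Maj_b)=\{0,1\}^{2k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A literal true on a factor is true on the product, which gives $\subseteq$. Conversely, let $\ell$ be true on $B\times B'$. For $\y\in B'$, the $\Delta$-literal $\ell(\cdot,\y)$ is true on $B$, hence on $\env_\Delta(B)$. So for $\x\in\env_\Delta(B)$, the literal $\ell(\x,\cdot)$ is true on $B'$, hence on $\env_\Delta(B')$.

(b) This follows from (a) and Lemma~\ref{lem:env}, since equal nonempty products have equal factors.

(c) Every assignment to at most $k$ coordinates extends to a member of $\Maj_b$. Moreover, $\Maj_b$ contains $(b,\dots,b)$ and all its neighbors, so its affine hull is the whole cube.
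\end{proof}

Entailment costs no more than unsatisfiability, even for infinite vocabularies.

\begin{lemma}\label{lem:entail}
Deciding whether a condition entails a literal is in $\K(\Gamma)$.
\end{lemma}

If $A=\emptyset$, then $\phi$ is minimal iff it is unsatisfiable. Fact~\ref{fact} therefore gives $\K(\Gamma)$-hardness in types 2--6. This lower bound does not depend on empty classes.

\begin{lemma}\label{lem:single}
In types 2--6, \IsMin\ is $\K(\Gamma)$-hard for perceptrons and for BDDs, even when $|A|=1$.
\end{lemma}

\subsection{The Case of Perceptrons}

\begin{theorem}\label{thm:prc}
For every vocabulary $\Gamma$, $\IsNec[\PRC,\Gamma]$ is $\TC$-complete and $\IsMin[\PRC,\Gamma]$ is $\K(\Gamma)$-complete.
\end{theorem}

For finite vocabularies, the upper bound comes from testing all literals. For wide ones, a perceptron can have exponentially many inclusion-minimal necessary clauses. We show that each of those in $W$ must be recoverable from a single clause of $\phi$. If one of them is missing, then so is one of polynomially many candidates obtained by modifying those present. Thus a $\TC$ computation reduces minimality to polynomially many entailment tests.

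\subsection{The Case of BDDs}

\begin{theorem}\label{thm:bdd}
For every vocabulary $\Gamma$, $\IsNec[\BDD,\Gamma]$ is $\NL$-complete. If $\Gamma$ is wide or not Schaefer, then $\IsMin[\BDD,\Gamma]$ is $\coNP$-complete. For narrow $\Gamma$, it is $\NL$-complete in types 1--3 and $\PT$-complete in type~5. In type~4 it is $\NL$-hard, $\PL$-hard, and in $\mathrm{NC}^2\cap\PL/\mathrm{poly}$.
\end{theorem}

Long equations are harmless, because the affine hull of $A$ has a generating set with at most one vector per edge and per feature. Long clauses are not. The hardness proof for wide Schaefer vocabularies uses only an ordered BDD and a 2-CNF condition.

\medskip\noindent\textbf{A Note on Decision Trees.}
In a tree, the reachability tests in the proof of Theorem~\ref{thm:bdd} take deterministic logspace, and a single instance is easily described by a tree. So for decision trees and narrow $\Gamma$, \IsMin\ is in $\LL$ in type~1 and is $\K(\Gamma)$-complete otherwise.

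\subsection{The Case of MLPs}

\begin{theorem}\label{thm:mlp}
For every vocabulary $\Gamma$, $\IsNec[\MLP,\Gamma]$ is $\coNP$-complete. If $\Gamma$ is saturated, so is $\IsMin[\MLP,\Gamma]$. If $\Gamma$ is not saturated, then $\IsMin[\MLP,\Gamma]$ is
\begin{enumerate}[label=(\roman*),nosep]
\item $\DP$-complete if $\Gamma$ is Schaefer;
\item $\ThP$-complete if $\Gamma$ is neither Schaefer nor obstructed;
\item $\PiP$-complete if $\Gamma$ is obstructed.
\end{enumerate}
The lower bounds hold for MLPs with one hidden layer.
\end{theorem}

The cases are disjoint, since Schaefer vocabularies are unobstructed by Lemma~\ref{lem:shape}(b). We prepare the proof with three lemmas. The first shows that, without an obstruction, all long clauses can be handled in $\coNP$. Its criterion comes from the theory of characteristic models \cite{KR96,Kha95}.

\begin{lemma}\label{lem:max}
Let $\Gamma$ be unobstructed. Given an MLP, deciding whether $\phi$ is necessary and entails every necessary $W$-literal is in $\coNP$.
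\end{lemma}

\begin{proof}
Necessity is in $\coNP$, so assume $A\subseteq\Mod\phi$. By Lemma~\ref{lem:shape}(c) and duality, it suffices to treat a set $\Neg_p\subseteq W$ with $p\leq1$, where $X=\emptyset$ and all relations are locally Horn. For a set $J$ of at most $p$ features, let $B_J$ be the set of models of $\phi$ that are $0$ on $J$. We claim that $\phi$ entails all necessary $\Neg_p$-literals iff, for every $J$, all maximal elements of $B_J$ lie in $A$.

Suppose a model of $\phi$ violates a clause whose unnegated variables form $J$. Then so does a maximal element of $B_J$ above it. If that element is in $A$, the clause is not necessary. Conversely, let $\x\notin A$ be maximal in $B_J$. It is the only model of $\phi$ violating $\bigvee_{j\in J}v_j\vee\bigvee_{i:x_i=1}\neg v_i$. This clause is therefore necessary and not entailed.

It remains to test in polynomial time whether a guessed $\x\in B_J$ is maximal. In $\phi$, substitute $0$ for the features in $J$ and $1$ for those with $x_i=1$. Each resulting literal is locally Horn and true at the zero tuple, hence closed under $\wedge$. It has bounded arity or is a clause, so we can write it as a Horn formula. Now $\x$ is maximal iff the resulting Horn formula has no nonzero model, which takes at most $n$ Horn satisfiability tests.
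\end{proof}

The second lemma hides a satisfiability question behind one literal $\ell$. Majority votes ensure that no other literal becomes necessary by accident. For a 3-CNF formula $\beta$, let $\beta^*(\y)$ result from replacing each variable by the majority of its own $2k+1$ fresh features.

\begin{lemma}\label{lem:mask}
Let $\phi(\x)$ be a condition and $\ell(\x)$ a literal such that
\begin{equation}\label{eq:hidden}
\Mod\phi\subseteq\env_W(\Mod{\phi\wedge\ell}).
\end{equation}
Let $A$ be defined by $\phi(\x)\wedge(\ell(\x)\vee\beta^*(\y))$. Then $\phi$, read as a condition on $(\x,\y)$, is minimal iff $\phi\models\ell$ or $\beta$ is satisfiable.
\end{lemma}

\begin{proof}
Write $\Mod\phi$ for the models over $\x$, and $Y$ for the cube of all $\y$. Clearly $\phi$ is necessary. If $\phi\models\ell$, then $A=\Mod\phi\times Y$, and $\phi$ is minimal. If $\phi\not\models\ell$ and $\beta$ is unsatisfiable, then $\ell$ is necessary and not entailed.

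Suppose $\beta$ is satisfiable. Then $A$ contains the product of $\Mod\phi$ with sets $\Maj_b$, one for each variable of $\beta$. By Lemma~\ref{lem:prod}(a,c), $\env_{\Gamma_0\cup X}(A)\supseteq\Mod\phi\times Y$. Also $A\supseteq\Mod{\phi\wedge\ell}\times Y$, so \eqref{eq:hidden} and Lemma~\ref{lem:prod}(a) give $\env_W(A)\supseteq\Mod\phi\times Y$. The intersection of these two envelopes is $\env_\Gamma(A)$, so $\phi$ is minimal.
\end{proof}

The third lemma extracts one fixed relation from any obstruction. It is important that no auxiliary variables are used, since they could change which models are maximal.

\begin{lemma}\label{lem:S}
If $\Neg_0\subseteq W$ and some $R\in\Gamma$ is not locally Horn, then a condition on three variables defines $S=\{000,110,101\}$.
\end{lemma}

\begin{proof}
Take $\mathbf a\leq\mathbf b,\mathbf b'$ in $R$ with $\mathbf b\wedge\mathbf b'\notin R$. In position $i$ of $R$, put $0$, $1$, $x$, $y$, or $z$ according as $a_ib_ib'_i$ is $000$, $111$, $011$, $010$, or $001$. Add the clause $\neg y\vee\neg z$. The resulting relation $T$ satisfies $S\subseteq T\subseteq S\cup\{010,001\}$. If $010\in T$, then $T(x,y,0)$ defines $x\to y$. If $001\in T$, then $T(x,0,z)$ defines $x\to z$. So either $T=S$, or implication is available and $T\wedge(y\to x)\wedge(z\to x)$ defines $S$.
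\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlp}]
\emph{(Membership).} An instance in $A\setminus\Mod\phi$ refutes necessity. So \IsNec\ is in $\coNP$, and \IsMin\ is in $\PiP$. If $W=\Cl$, minimality means $\Mod\phi=A$, which is in $\coNP$. The other saturated vocabularies are unobstructed, because the local closure properties hold for their clauses and are preserved by conjunction and substitution. Each of their literals is a conjunction of $W$-literals, so Lemma~\ref{lem:max} puts the problem in $\coNP$.

Let $\Gamma$ be any unobstructed vocabulary. Given the test of Lemma~\ref{lem:max}, two requirements remain. Each of the $O(n^k)$ $\Gamma_0$-literals must be entailed or not necessary. If $X=\Xor$, the affine hulls of $A$ and $\Mod\phi$ must also have equal dimension, where the empty set has dimension $-1$. One round of $\NP$ queries decides all this, since we can ask for each $d$ whether a set contains $d+1$ affinely independent points. So the problem is in $\ThP$.

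If $\Gamma$ is Schaefer, we compute in polynomial time the $\Gamma_0$-literals that $\phi$ does not entail. If $X=\Xor$, we also compute the dimension $d$ of the affine space $\Mod\phi$. We then guess a member of $A$ violating each such literal and, if $X=\Xor$, $d+1$ affinely independent members of $A$. This is an $\NP$ test, so the problem is in $\DP$.

\smallskip
In each reduction below, $c=1$ and $A$ has a CNF of bounded width that can be built in polynomial time. One hidden layer therefore suffices.

\smallskip
\emph{($\coNP$-hardness).} Take $R\in\Gamma$ neither empty nor full. For a 3-CNF formula $\delta$, let $\phi=R(\uu)$, and define $A$ by $R(\uu)\vee\delta(\z)$ with disjoint $\uu,\z$. If $\delta$ is unsatisfiable, then $A=\Mod\phi$. Otherwise $\phi$ is not necessary. So both problems are $\coNP$-hard for every $\Gamma$.

\smallskip
\emph{($\DP$-hardness).} Let $\Gamma$ be neither obstructed nor saturated. Then there is a nonempty $R\in\Gamma$ for which $\widehat R:=\env_W(R)$ differs from $R$. For wide $\Gamma$ this follows from Lemma~\ref{lem:shape}(c). For narrow $\Gamma$, any relation that is neither empty nor full will do. The relation $\widehat R$ is defined by a fixed $W$-condition.

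Lemma~\ref{lem:mask} applies to $\phi=\widehat R(\uu)$ and $\ell=R(\uu)$. It gives a satisfiable condition that is minimal iff $\beta$ is satisfiable. Take the product with the previous construction. By Lemma~\ref{lem:prod}(b), the resulting condition is minimal iff $\beta$ is satisfiable and $\delta$ is not, which is a $\DP$-complete question.

\smallskip
\emph{($\ThP$-hardness).} Assume in addition that $\Gamma$ is not Schaefer. Consider the following problem: given 3-CNF formulas $\alpha_1,\beta_1,\dots,\alpha_m,\beta_m$, does every $i$ have $\alpha_i$ unsatisfiable or $\beta_i$ satisfiable? It is $\ThP$-hard. Indeed, let $\alpha_i$ and $\beta_i$ assert that a graph has a clique of size $2i-1$ and $2i$, respectively. The answer is yes iff the clique number is even, and deciding this is $\ThP$-complete \cite{Wag87}.

By Lemmas~\ref{lem:mask} and~\ref{lem:prod}(b), it suffices to turn a 3-CNF formula $\alpha$ into a satisfiable $\phi$ and a literal $\ell$ such that \eqref{eq:hidden} holds, and $\phi\models\ell$ iff $\alpha$ is unsatisfiable.

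Use Fact~\ref{fact} to express each conjunct of $(s\neq t)\wedge\bigwedge_{C\in\alpha}(s\vee C)$, and regard all auxiliary variables as features. The resulting condition $\chi$ always has a model with $s=1$. It has one with $s=0$ iff $\alpha$ is satisfiable. Up to duality there are three cases, in which $u$ and $\uu$ are fresh.
\begin{itemize}
\item $W=\emptyset$. Take $\phi=\chi$ and $\ell\equiv(s=1)$. This literal is available because $\Gamma$ is not Horn, so some relation is not downward closed. Requirement \eqref{eq:hidden} is vacuous.

\item $W=\Neg_0$. Some relation of $\Gamma$ contains tuples $\mathbf b,\mathbf b'$ but not $\mathbf b\wedge\mathbf b'$. Put the common value in the positions where they agree, $s$ where $b_i>b'_i$, and $u$ where $b_i<b'_i$. The resulting literal $\ell(s,u)$ is true at $10$ and $01$, and false at $00$. Take $\phi=\chi\wedge(\neg s\vee\neg u)$. A model violating $\ell$ has $s=u=0$. It lies below the model of $\phi\wedge\ell$ obtained by setting $u=1$, which proves \eqref{eq:hidden}.

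\item $W=\Neg_1$ or $W=\Neg_0\cup\Pos_0$. With $R$ as above, fix $\mathbf r\in R$. Take $\ell=R(\uu)$ and
\[
\phi=\chi\wedge\widehat R(\uu)\wedge\textstyle\bigwedge_i(s=1\to u_i=r_i).
\]
For $r_i=0$, the implication is written $\neg s\vee\neg u_i$. For $r_i=1$, it is written $\neg s\vee u_i$ or $t\vee u_i$, whichever is in $W$. A model violating $\ell$ lies in $\{\z\}\times\widehat R$ for a model $\z$ of $\chi$ with $s=0$. Since $\{\z\}\times R\subseteq\Mod{\phi\wedge\ell}$, Lemma~\ref{lem:prod}(a) gives \eqref{eq:hidden}.
\end{itemize}
In every case $\phi$ has models with $s=1$, and all of them satisfy $\ell$. Every model of $\chi$ with $s=0$ extends to a model of $\phi$ violating $\ell$. So $\phi$ and $\ell$ are as required.

\smallskip
\emph{($\PiP$-hardness).} Let $\Gamma$ be obstructed and not saturated. By duality we may assume that Lemma~\ref{lem:S} applies. As $W\neq\Cl$, we have $W\subseteq\Neg_p\cup\Pos_p$ for some $p$. Put $r=\max(k,p)+1\geq2$.

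We reduce from the truth of $\forall V\,\exists V'\,\theta$, where $\theta$ is in 3-CNF and has no valid clause. For $v\in V$, take features $x_v^0,x_v^1$ and the constraint $S(1,x_v^0,x_v^1)$. They encode an assignment $\sigma$ to $V$, with $x_v^b=1$ meaning $\sigma(v)=b$. For $j=1,\dots,r$, the \emph{$j$-th copy} consists of features $s_j$ and $a_{j,v}^0,a_{j,v}^1$ for $v\in V\cup V'$, subject to
\begin{align*}
&S(s_j,a_{j,v}^0,a_{j,v}^1) &&\text{for } v\in V\cup V',\\
&\neg a_{j,v}^b\vee\neg x_v^{1-b} &&\text{for } v\in V,\ b\in\{0,1\},\\
&\textstyle\bigvee_{v\in\mathrm{var}(C)}\neg a_{j,v}^{f_C(v)} &&\text{for each clause $C$ of $\theta$, with falsifying assignment $f_C$.}
\end{align*}
Add unconstrained features $u_1,\dots,u_r$, and let $\phi$ be the conjunction of all constraints. Given $\sigma$, each copy is independently either all zero or \emph{active}. An active copy has $s_j=1$ and encodes any model of $\theta$ that extends $\sigma$. Define $A$ by
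\[
\phi\wedge(s_1\vee\dots\vee s_r\vee\neg u_1\vee\dots\vee\neg u_r).
\]
Then $\Mod\phi\setminus A$ has exactly one instance $\z_\sigma$ for each $\sigma$. In it, all copies are zero and all $u_j$ are $1$.

If some $\sigma$ has no extension satisfying $\theta$, then $\z_\sigma$ is a maximal model of $\phi$. The negative clause on its $1$-features is necessary and not entailed, so $\phi$ is not minimal.

Suppose every $\sigma$ extends. We show that each necessary literal $\ell$ is true at each $\z_\sigma$, so that $\phi$ is minimal.
\begin{itemize}[nosep]
\item A $\Gamma_0$-literal omits some $u_j$, and setting $u_j=0$ turns $\z_\sigma$ into a member of $A$.
\item An equation holds at $\z_\sigma$ because $\z_\sigma$ is the sum of three members of $A$, obtained by setting $u_1$, $u_2$, or both to $0$.
\item In a $\Pos_p$-literal, some $u_j$ does not occur negated. If $\ell$ were false at $\z_\sigma$, it would stay false after setting $u_j=0$, which gives a member of $A$.
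\item In a $\Neg_p$-literal, some copy has no feature occurring unnegated. Activating that copy only changes $0$s to $1$s, and gives a member of $A$. If $\ell$ were false at $\z_\sigma$, it would be false there too.\qedhere
\end{itemize}
\end{proof}

\subsection{Computing Minimal Global Necessary Reasons}

\begin{theorem}\label{thm:find}
Let $\Gamma$ be narrow. A minimal reason can be computed in polynomial time for perceptrons and BDDs. For MLPs the task is $\FPpar$-complete: it is solved by a function in $\FPpar$, and every such function can be evaluated in polynomial time with one call to any procedure for the task. If $\Gamma$ is wide, minimal reasons can require exponentially many literals, already for perceptrons.
\end{theorem}

\begin{proof}
For narrow $\Gamma$, output the necessary $\Gamma_0$-literals and, if $X=\Xor$, equations for the affine hull of $A$. For perceptrons and BDDs, the proofs of Theorems~\ref{thm:prc} and~\ref{thm:bdd} compute this hull.

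For MLPs, query all $\Gamma_0$-literals in parallel. In the same round, ask for each $d$ whether $A$ has $d+1$ affinely independent points. Also ask, for each $d$ and $j$, whether it has $d+1$ such points whose hull has a reduced row echelon system with $j$-th bit $1$. For the largest feasible $d$, all choices of points have the same hull, so the answers spell out its system. If no $d$ is feasible, output a false literal.

For hardness, it suffices to decide the satisfiability of each of $\beta_1,\dots,\beta_m$. Take $R\in\Gamma$ neither empty nor full, and define $A$ by $\bigwedge_i(R(\uu_i)\vee\beta_i^*(\y_i))$ on disjoint features. By Lemmas~\ref{lem:mask} and~\ref{lem:prod}(a), every minimal reason $\psi$ is equivalent to the conjunction of those $R(\uu_i)$ for which $\beta_i$ is unsatisfiable. To decide $\beta_i$, evaluate $\psi$ at an instance with $\uu_i\notin R$ and $\uu_j\in R$ for all $j\neq i$.

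For wide $\Gamma$, assume $\Neg_0\subseteq W$. Let $n=2h$ with $h\geq k$, and let $A$ consist of the instances with at most $h$ ones. Then $\env_\Gamma(A)=A$, and all necessary $(\Gamma_0\cup X)$-literals are valid. A necessary clause that is not valid has more than $h$ negated variables, so it excludes at most one instance with $h+1$ ones. Hence $\binom{2h}{h+1}$ literals are needed.
\end{proof}

\section{Related Work}

The closest work is that of Calautti, Malizia, and Molinaro \cite{CMM25}, which builds on Ignatiev, Narodytska, and Marques-Silva \cite{INM19}. We take from it the problems and the characterization of minimality by single literals. Our necessity tests for perceptrons and BDDs extend theirs. Our $\DP$-hardness proof follows their use of $(\gamma\vee g)\wedge(\delta\vee d)$, with Lemmas~\ref{lem:prod} and~\ref{lem:mask} replacing a case analysis of literals. The same authors have since studied global \emph{sufficient} reasons \cite{CMM26}. Amgoud and Cooper \cite{AC26} axiomatize global necessary reasons that are sets of feature--value pairs, which on Boolean features is our vocabulary of units.

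In knowledge compilation, envelopes are the least upper bounds of Selman and Kautz \cite{SK96}. Khardon and Roth \cite{KR96} describe them through extremal models, and Khardon \cite{Kha95} studies the recognition of the Horn envelope of an explicit list of models. Henshall et al.\ \cite{HSSW08} compute affine envelopes of ordered BDDs. Our greedy completion step for perceptrons is in the spirit of the dualization algorithm of Peled and Simeone \cite{PS85}. The graph in our $\coNP$-hardness proof for BDDs is the one Chv\'atal and Slater \cite{CS93} used for well-covered graphs.

The six types come from Schaefer \cite{Sch78} and Allender et al.\ \cite{ABISV09}, and for finite vocabularies our perceptron result follows their classification closely. Juban \cite{Jub99} classified uniqueness of models up to polynomial time, which covers type~6 of Lemma~\ref{lem:single}. Kirousis and Kolaitis \cite{KK03} classified the problem of checking whether a model is minimal, by substituting constants into relations. The local Horn property applies their idea in the presence of all negative clauses. Durand, Hermann, and Nordh \cite{DHN12} give $\PT$/$\coNP$/$\PiP$ trichotomies for inference from minimal models. These works concern the models of a formula, whereas our problem compares a formula with the envelope of a separately given classifier.

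\section{Summary and Outlook}

We have classified the recognition of global necessary reasons over all vocabularies. The complexity of necessity depends only on the family of classifiers. That of minimality depends on the language too, and ranges from $\TC$ to $\PiP$.

Three questions remain. For BDDs and type~4, our bounds match only nonuniformly, and membership in $\PL$ would imply $\NL\subseteq\PL$. We have not classified decision trees with wide Schaefer vocabularies, a case that includes the identification problem of \cite{Kha95}. Finally, features with larger domains call for new reductions: Lemma~\ref{lem:prod}(a) carries over, but Fact~\ref{fact} and Lemma~\ref{lem:S} are specific to the Boolean domain.

\appendix
\section{Detailed Proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:entail}}]
A $\Gamma_0$-literal or a clause has boundedly many falsifying assignments to its variables. It is entailed iff substituting each of them makes $\phi$ unsatisfiable. An equation is entailed iff adding the opposite equation makes $\phi$ unsatisfiable. So it suffices to put unsatisfiability in $\K(\Gamma)$.

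For finite $\Gamma$ this is Fact~\ref{fact}. In types 4, 5, and 6 it follows from linear algebra, Horn satisfiability, and guessing, respectively. An infinite vocabulary of type at most 3 is, up to duality, $\Gamma_0\cup\Neg_0$ with $\Gamma_0$ Horn. Let $\phi_0$ be the $\Gamma_0$-part of $\phi$. If $\phi_0$ is satisfiable, it has a least model. Hence $\phi$ is unsatisfiable iff $\phi_0$ is, or $\phi_0$ forces all arguments of some negative clause of $\phi$ to be $1$. This is a constant-depth combination of unsatisfiability tests for $\Gamma_0$-conditions, and so lies in $\K(\Gamma)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:single}}]
Since the type is not 1, both $v=0$ and $v=1$ are available as literals. So $\phi$ is minimal for $A=\{\x\}$ iff $\x$ is its only model. A singleton is easily described by a perceptron or a BDD. It remains to show that uniqueness of a given model is $\K(\Gamma)$-hard, and we may assume that $\Gamma$ is finite. If $\Gamma$ is dual Horn, we pass to its dual.

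First we prove hardness using the relations of Fact~\ref{fact} directly.
\begin{itemize}[nosep]
\item Type 2. Take an equality for each edge of an undirected graph, and set one vertex to $1$. The all-ones model is unique iff the graph is connected, which is $\LL$-hard \cite{CM87}.
\item Types 3 and 5. Take facts and rules $x\to y$, respectively $x\wedge y\to z$, with a goal $t$. Add $t\to v$ for all $v$. The all-ones model is unique iff $t$ is derivable, which is $\NL$-hard, respectively $\PT$-hard.
\item Type 4. Split a square homogeneous system into ternary equations by naming partial sums. The zero solution is unique iff the matrix is nonsingular.
\item Type 6. For a 3-CNF formula $\delta$, take the clauses $s\vee C$ for $C\in\delta$, and $s\to v$ for all variables $v$ of $\delta$. The all-ones model is unique iff $\delta$ is unsatisfiable.
\end{itemize}

Now replace each constraint $Q$ by a $\Gamma$-condition $\chi$ that defines it with fresh auxiliary variables. Uniqueness is preserved if the tuple used by the given model has exactly one extension to a model of $\chi$. We can arrange this as follows.

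If $\Gamma$ is affine and an auxiliary variable takes both values over one tuple of $Q$, then it does so over every tuple. Replace it by $0$, and repeat.

If $\Gamma$ is Horn, let $(\mathbf 1,\z)$ be the least model of $\chi$ over the all-ones tuple. Replace by $0$ the auxiliary variables that are $0$ in $\z$. Each model $(\mathbf q,\z')$ yields a surviving model $(\mathbf q,\z'\wedge\z)$, and only $\z$ survives over $\mathbf 1$.

If $\Gamma$ is bijunctive of type 3, then $Q=\{00,01,11\}$. If an auxiliary variable takes both values over $11$, replace it by a value that it takes over $00$. Models over $00$ and $11$ survive. Their majority with any model over $01$ is a surviving model over $01$. Repeat.

In type 6, let $Q$ have $m$ tuples. Take one variable for each vector in $\{0,1\}^m$. Let $\chi$ state that their values form an $m$-ary operation preserving $\Gamma$ and both constants. Its models are the $m$ projections. The columns of $Q$ are distinct, since $Q$ is a clause. On the variables indexed by these columns, the projections give each tuple of $Q$ exactly once.
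\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:prc}}]
\emph{(Membership).} Choose $\x^*$ from the signs of the weights, so that it maximizes $\mathbf w\cdot\x$ if $c=1$ and minimizes it if $c=0$. For a set $D$ of features, let $\x^D$ be $\x^*$ with the features in $D$ flipped. Call $D$ a \emph{cover} if $\x^D\notin A$. Being a cover is a monotone threshold condition on $\sum_{i\in D}|w_i|$. So covers and inclusion-minimal covers can be recognized in $\TC$.

If $\emptyset$ is a cover, then $A=\emptyset$. Every condition is then necessary, and minimality is entailment of a false literal. Assume from now on that $A\neq\emptyset$.

A partial assignment extends to a member of $A$ iff the set of features on which it differs from $\x^*$ is not a cover. This decides the necessity of clauses and $\Gamma_0$-literals. The affine hull of $A$ is the subcube
\[
H=\{\x\mid x_i=x_i^*\text{ whenever $\{i\}$ is a cover}\},
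\]
because $A\subseteq H$, and $A$ contains $\x^*$ and its neighbors in $H$. An equation is necessary iff it holds at these at most $n+1$ instances. Hence \IsNec\ is in $\TC$.

If $\Gamma$ is not Schaefer, the generic upper bound puts \IsMin\ in $\coNP$. Let $\Gamma$ be Schaefer and $\phi$ necessary. By Lemma~\ref{lem:entail}, it suffices to reduce minimality, in $\TC$, to a conjunction of polynomially many entailment tests. We test all necessary $\Gamma_0$-literals and, if $X=\Xor$, the unit equations defining $H$. By Lemma~\ref{lem:shape}, it remains to treat $W=\Neg_p$ with $p\leq1$ and $X=\emptyset$.

For a clause $\kappa$ that is not valid, let $D(\kappa)$ be the set of features whose occurrence in $\kappa$ is true at $\x^*$. Then $\kappa$ is false at $\x^{D(\kappa)}$, and it is necessary iff $D(\kappa)$ is a cover. For a minimal cover $C$, let $\kappa_C=\bigvee_{i\in C}(v_i=x_i^*)$. Call $C$ \emph{relevant} if $\kappa_C\in\Neg_p$. Every necessary $\Neg_p$-clause that is not valid contains some $\kappa_C$ with $C$ relevant. So we must decide whether $\phi$ entails all these $\kappa_C$.

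Write $\phi$ in CNF by expanding its $\Gamma_0$-literals, and discard valid clauses. Let $\F$ be the family of relevant minimal covers of the form $D(\kappa)$, for a clause $\kappa$ of this CNF.

\smallskip
\emph{Claim 1. If $C$ is relevant and $\phi\models\kappa_C$, then $C\in\F$.}

The instance $\x^C$ violates $\kappa_C$, hence also some clause $\kappa$ of $\phi$. Thus $D(\kappa)\subseteq C$. Since $\kappa$ is necessary, $D(\kappa)$ is a cover, and so $D(\kappa)=C$.

\smallskip
A minimal cover is relevant iff it lies in a set $U=\{i\mid x_i^*=0\}\cup J$ with $|J|\leq p$. For each such $U$, number its elements $1,\dots,m$ by nonincreasing $|w_i|$. The \emph{candidates} for $U$ are the intervals $[1,j]$ and the sets
\[
\bigl((F\mathbin{\triangle}\{i\})\cap[1,i]\bigr)\cup[i+1,j]\qquad(F\in\F,\ F\subseteq U,\ 1\leq i\leq j\leq m).
\]

\emph{Claim 2. If some minimal cover $C\subseteq U$ is not in $\F$, then some candidate for $U$ is a minimal cover not in $\F$.}

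Let $i\geq0$ be least such that no $F\in\F$ with $F\subseteq U$ agrees with $C$ on $[1,i]$, and put $P=C\cap[1,i]$. If $i>0$, some such $F$ agrees with $C$ on $[1,i-1]$, so $P=(F\mathbin{\triangle}\{i\})\cap[1,i]$. Let $j\geq i$ be least such that $C'=P\cup[i+1,j]$ is a cover. It exists because $C\subseteq P\cup[i+1,m]$. Then $C'$ is a candidate, and $C'\notin\F$ because it agrees with $C$ on $[1,i]$. If $j=i$, then $C'\subseteq C$, so $C'=C$. If $j>i$, then $j$ has the least absolute weight in $C'$, and $C'\setminus\{j\}$ is not a cover. In both cases $C'$ is a minimal cover.

\smallskip
The polynomially many candidates can be built and examined in $\TC$. If one is a minimal cover outside $\F$, we reject, correctly by Claim~1. Otherwise $\F$ contains all relevant covers by Claim~2, and we test $\phi\models\kappa_C$ for each $C\in\F$.

\smallskip
\emph{(Hardness).} Types 2--6 of \IsMin\ are covered by Lemma~\ref{lem:single}. We show that both problems are $\TC$-hard for every $\Gamma$. Let $\phi$ be a literal equivalent to $v_0=a$. Given bits $b_1,\dots,b_m$, define $A$ by
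\[
m\cdot[x_0=a]+\textstyle\sum_ib_ix_i\geq m/2,
\]
where $[x_0=a]$ is $x_0$ or $1-x_0$. If $\sum_ib_i<m/2$, then $A=\Mod\phi$. Otherwise $\phi$ is not necessary. So either problem decides majority.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bdd}}]
Call a path \emph{accepting} if it leads from the root to a sink labeled $c$. As no feature is tested twice, every accepting path is followed by some instance, and the features it omits are arbitrary.

\smallskip
\emph{(Membership).} To refute necessity, guess a literal of $\phi$ and, edge by edge, an accepting path. For a clause or a $\Gamma_0$-literal, check that the path is consistent with a falsifying assignment. For an equation, cancel repeated variables, count the remaining variables tested on the path, and record the parity of their values. The equation can be violated iff some variable is untested or the parity is wrong. Since $\NL$ is closed under complement, \IsNec\ is in $\NL$. Hence \IsMin\ is always in $\coNP$.

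If $\Gamma$ is finite, we list the necessary literals with an $\NL$ oracle and apply Lemma~\ref{lem:entail}. This gives $\NL$ in types 1--3 and $\PT$ in type~5. In type~4 it gives a logspace computation with an $\NL$ oracle, followed by a $\PL$ test. Such a composition lies in $\mathrm{NC}^2\cap\PL/\mathrm{poly}$.

The remaining narrow Schaefer case is an affine $\Gamma$ with $X=\Xor$. Here a necessary $\phi$ is minimal iff $\Mod\phi$ has the dimension of the affine hull of $A$. If $A=\emptyset$, this is an unsatisfiability test. Otherwise it suffices to compute generators of the hull in logspace with an $\NL$ oracle, and then to compare ranks in $\PL$.

For an edge or path $\pi$, let $\z(\pi)\in\mathbb F_2^n$ indicate the features that $\pi$ sets to $1$. Call a node \emph{live} if it reaches a sink labeled $c$. From a live node $u$, walk to a sink, taking the $0$-edge whenever its target is live and the $1$-edge otherwise. Let $\mathbf q(u)$ be the vector of this path. For an edge $e=(u,u')$ between live nodes, put
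\[
\mathbf d_e=\mathbf q(u)\oplus\z(e)\oplus\mathbf q(u').
\]
Prefixing a path from the root to $u$ shows that $\mathbf d_e$ is the difference of two members of $A$. So is the unit vector of each feature omitted by some accepting path. Conversely, for an accepting path $\pi$, telescoping gives $\z(\pi)=\mathbf q(\mathrm{root})\oplus\bigoplus_{e\in\pi}\mathbf d_e$. The hull is therefore $\mathbf q(\mathrm{root})$ plus the span of these two kinds of vectors. Reachability queries suffice to compute all of them.

\smallskip
\emph{($\NL$-hardness).} Let $G$ be a rooted directed acyclic graph with out-degrees $0$ or $2$, with a node $s$ and a sink $t$. Deciding whether $s$ reaches $t$ is $\NL$-hard (see the appendix of \cite{CMM25}). Give each inner node its own feature, and label its edges $0$ and $1$. Label $t$ with $1$ and the other sinks with $0$.

Let $\phi$ be a literal equivalent to $v_0=a$, and let $c=1$. Add a new root testing $v_0$, whose $(1-a)$-edge leads to $s$. Its $a$-edge leads to a chain testing $2k+1$ fresh features. In the chain, $1$-edges lead to a sink labeled $1$, and each $0$-edge leads to the next node. The last $0$-edge leads to the root of $G$, so the BDD has a single root.

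If $s$ reaches $t$, then $\phi$ is not necessary. Otherwise $\phi$ is necessary, and $A$ contains the product of $\{a\}\times\Maj_1$ with a full cube. For narrow $\Gamma$, Lemma~\ref{lem:prod} then shows that $\phi$ is minimal.

\smallskip
\emph{(Other lower bounds).} Lemma~\ref{lem:single} gives hardness for $\PL$, $\PT$, and $\coNP$ in types 4, 5, and 6. It remains to treat wide Schaefer vocabularies. By Lemma~\ref{lem:shape}(b), assume that $\Gamma$ is Horn and contains $\Neg_0$.

Let $\delta=C_1\wedge\dots\wedge C_m$ be a 3-CNF formula in which every clause is listed twice. Regard each clause as a set of signed variables. Take features $z_1,\dots,z_m$, and a feature $a_l$ for each signed variable $l$. Let $\phi$ consist of
\[
\neg z_i\vee\neg z_j\ \ (i\neq j),\qquad
\neg a_x\vee\neg a_{\neg x}\ \ (x\text{ a variable of }\delta),\qquad
\neg z_j\vee\neg a_l\ \ (l\in C_j).
\]
Let $A$ be the set of models of $\phi$ in which exactly one $z_j$ is $1$. It has an ordered BDD of polynomial size. This BDD reads the $z$-features, remembers $j$, and then checks the pairs $a_x,a_{\neg x}$ one at a time.

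Identify $\mathbf a$ with a set of signed variables, and write $\mathbf e_j$ for the $j$-th unit vector. Then $A$ consists of the pairs $(\mathbf e_j,\mathbf a)$ with $\mathbf a$ consistent and disjoint from $C_j$. The other models of $\phi$ are the pairs $(\mathbf 0,\mathbf a)$ with $\mathbf a$ consistent. The downward closure of $A$ is
\[
A^{\downarrow}=A\cup\{(\mathbf 0,\mathbf a)\mid\mathbf a\text{ is consistent and disjoint from some }C_j\}.
\]
Negative clauses exclude every instance outside $A^\downarrow$, so $\env_\Gamma(A)\subseteq A^\downarrow$. Each $(\mathbf 0,\mathbf a)\in A^\downarrow$ is the meet of two members of $A$, because clauses are listed twice. As $\Gamma$ is Horn, $\env_\Gamma(A)$ is closed under $\wedge$, and so it equals $A^\downarrow$. Hence $\phi$ is minimal iff every consistent set misses some clause, that is, iff $\delta$ is unsatisfiable.
\end{proof}

\end{document}
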